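# The Greene–Wu Convolution beyond the Conjugate Radius: Sharp Limits for Smoothing and Gradient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Greene–Wu (GW) convolution averages a function through the exponential map, against a kernel of width $\mu$. For every complete Riemannian manifold and every width, we determine how much this operation smooths and how accurately its gradient can be estimated from noisy function values. There are only three regimes. A Lipschitz function gains infinitely many derivatives, just under one, or exactly one half. The regime is decided by conjugate points and their folds. In the third regime, the minimax error from $m$ evaluations is of order $m^{-1/4}$ for Lipschitz functions and $m^{-3/8}$ for geodesically $L_1$-smooth functions, in place of the Euclidean $m^{-1/2}$. Every surface of non-constant curvature enters this regime as soon as $\mu$ exceeds its conjugate radius.

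## 1 Introduction

If the input of a function $f$ on a complete Riemannian manifold $\mathcal M$ is perturbed by tangent noise, the expected output is the convolution of Greene and Wu (1973, 1979):
$$\widehat f^\mu(p)=\int_{T_p\mathcal M}f(\mathrm{Exp}_p(v))\,\kappa_\mu(v)\,dv. \tag{GW}$$
Wang, Huang and Li (2021) studied this operation at positive width. They gave a formula for the Hessian of $\widehat f^\mu$ when $f$ is smooth and $\mu$ is small. They also obtained a gradient estimator whose bias bound, for geodesically $L_1$-smooth $f$, holds at every width, whatever the injectivity radius.

In Euclidean space both results have stronger forms, which need no smoothness of $f$. The convolution of a Lipschitz function has bounded Hessian. Its gradient has an unbiased one-point estimator (Flaxman et al., 2005), so $m$ noisy values give error $O(m^{-1/2})$. We ask how far these improvements carry over to manifolds. *At which widths does the GW convolution of a Lipschitz function have a Lipschitz gradient, and what remains true at the others?* **(Q1)** *How accurately can any method estimate the gradient of the GW convolution?* **(Q2)**

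The answers depend only on the conjugate vectors shorter than $\mu$, and on whether one of them is a fold (Definition 2). In the last column, $f$ has $\beta\ge1$ bounded derivatives.

| Type | Conjugate vectors shorter than $\mu$ | Worst modulus of continuity of $\mathrm{grad}\,\widehat f^\mu$, for Lipschitz $f$ | Minimax error for $\mathrm{grad}\,\widehat f^\mu$ |
|---|---|---|---|
| I | none | $\widehat f^\mu$ is smooth | $O(m^{-1/2})$ |
| II | some, but no fold | $\Theta(\delta\log(1/\delta))$ | $\Theta(m^{-1/2}\log m)$ |
| III | a fold | $\Theta(\delta^{1/2})$ | $\Theta(m^{-1/2+1/(4\beta)})$ |

The two upper bounds in row II assume a real-analytic metric. For a general smooth metric we prove them with the logarithm replaced by an arbitrarily small power. All other bounds hold for every smooth metric.

So the Euclidean improvements hold exactly up to the conjugate radius. Beyond it, no singularity of the exponential map is worse than a fold, and no exponent between those of rows II and III occurs. The bad cases are common: at width $4$, the unit sphere $\mathbb S^2$ has type II, and every nearby non-round ellipsoid has type III.

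### Related Works

Riemannian zeroth-order estimators have been analyzed by Li et al. (2020), Wang et al. (2021), Wang (2022), and Ma and Huang (2026). These works give upper bounds for estimating derivatives of $f$ itself. Euclidean lower bounds for that target are due to Lam et al. (2020) and Alabdulkareem and Honorio (2020). The operator (GW) is also one step of a geodesic random walk, whose continuity in total variation was estimated for short steps by Lee and Vempala (2016) and Goyal and Shetty (2019).

The closest work concerns the normal operator of the geodesic X-ray transform, which has the form (GW) with another weight. Stefanov and Uhlmann (2012) describe it as a Fourier integral operator near a fold, and show that it gains one $L^2$-Sobolev derivative for arbitrary conjugate points. Monard et al. (2015) treat surfaces, and Holman and Uhlmann (2018) treat conjugate points of locally constant multiplicity. These descriptions, and the normal forms of Warner (1965), already suggest our exponents at such regular points. Our upper bounds are in the supremum norm and allow arbitrary conjugate loci. Our lower bounds hold even when different parts of the locus have overlapping images.

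Several tools are borrowed. Regularized integration by parts was used for polynomial images of measures by Nourdin and Poly (2013) and Bogachev et al. (2018). Replacing a smooth map by polynomials on small cubes is the method of Yomdin (1987). The reduction of a minimax risk to a modulus of continuity follows Donoho and Liu (1991).

## 2 Preliminaries and Conventions

### Preliminaries for Riemannian Geometry

Throughout, $\mathcal M$ is smooth, complete and connected, of dimension $n\ge2$. We use smooth kernels, so that any loss of regularity comes from the geometry.

**Definition 1.** A kernel of width $\mu$ is a smooth radial probability density $\kappa_\mu$ on $\mathbb R^n$ that is positive exactly on $\{\|v\|<\mu\}$.

A vector $v\in T_p\mathcal M$ is *conjugate* if $d_v\mathrm{Exp}_p$ is singular. Its *multiplicity* is $\dim\ker d_v\mathrm{Exp}_p$. The *conjugate radius* is the infimum of the lengths of conjugate vectors. Near a vector of multiplicity one, the conjugate vectors form a smooth hypersurface of $T_p\mathcal M$ (see Lemma 1).

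**Definition 2.** A *fold* is a conjugate vector $v$ of multiplicity one at which $\ker d_v\mathrm{Exp}_p$ is not tangent to this hypersurface. The pair $(\mathcal M,\mu)$ has *type I* if no conjugate vector in $T\mathcal M$ is shorter than $\mu$. It has *type III* if some fold is shorter than $\mu$, and *type II* otherwise.

### Notations and Conventions

- We fix the kernel and write $\widehat f$ for $\widehat f^\mu$.
- For $0<r\le1/2$, let $B(r)$ be $1$, $\log(1/r)$ or $r^{-1/2}$ in types I, II or III respectively. Let $\overline B=B$, except in type II with a non-analytic metric. There $\overline B(r)=r^{-\epsilon}$, for an arbitrary fixed $\epsilon\in(0,1/2)$.
- A local orthonormal frame, analytic if the metric is, identifies $T_p\mathcal M$ with $\mathbb R^n$. Parallel transport along $t\mapsto\mathrm{Exp}_p(tv)$ does the same for the tangent space at $\mathrm{Exp}_p(v)$.
- $D$ and $J$ denote the differentials of $\mathrm{Exp}_p(v)$ in $v$ and in $p$, and $\sigma$ is the least singular value of $D$. The ranges of $D$ and $J$ together span $\mathbb R^n$, because $\mathrm{Exp}:T\mathcal M\to\mathcal M$ is a submersion.
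- An *amplitude* is a smooth scalar or vector function of $(p,v)$ that vanishes for $\|v\|\ge\mu$.
- Constants $c,C>0$ are uniform for $p$ in compact sets. They may depend on the metric, the kernel, the amplitudes, $\epsilon$ and $\beta$.

We use two standard facts.

**(F1)** Consider functions that are first-order definable from polynomials and from analytic functions restricted to closed boxes. Each is $C^1$ off a closed null set. In a definable family of functions of one variable, each member is continuous and monotone on the pieces of a partition into boundedly many intervals and points. Semialgebraic families of nonempty sets have semialgebraic selections. See van den Dries and Miller (1996).

**(F2)** A bounded Borel function on a cube, with variation at most $N$ on every axis-parallel line, has a distributional derivative of total mass $O(N)$. The Leibniz rule holds for its product with a Lipschitz function. See Ambrosio et al. (2000, Chapter 3).

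## 3 The Greene–Wu Convolution at Arbitrary Width

The following theorem answers (Q1).

**Theorem 1.**

1. *In type I, $\widehat f$ is smooth for every continuous $f$.*
2. *In every type, if $f$ is locally Lipschitz, then $\widehat f$ is $C^1$ and its gradient has modulus of continuity $O(\delta\overline B(\delta))$ on compact sets.*
3. *In types II and III, there are a compactly supported Lipschitz function $f$ and a unit-speed geodesic $\gamma$ such that, for all small $\delta>0$,*
$$\widehat f(\gamma(\delta))+\widehat f(\gamma(-\delta))-2\widehat f(\gamma(0))\ge c\,\delta^2B(\delta).$$

Item 3 shows that the modulus of continuity of the gradient can be as large as $c\,\delta B(\delta)$. In particular, beyond the conjugate radius the Hessian of $\widehat f$ cannot be bounded, even locally, in terms of the Lipschitz constant of $f$.

The upper bounds come from an integration by parts that passes through conjugate points (Proposition 1). The lower bound comes from a local description of the caustic (Lemma 2). Both rely on the next lemma.

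### 3.1 The Exponential Map near a Conjugate Vector

We use polar coordinates $v=(x,t)$, where $t=\|v\|$ and $x$ lies in an analytic chart of the unit sphere.

**Lemma 1.** *Let $v_0\in T_{p_0}\mathcal M$ be conjugate, of multiplicity $k$. Near $v_0$ there are smooth matrix functions $A$ and $G$ of $(p,x,t)$, analytic if the metric is, with $A$ symmetric, $G$ invertible and $DG=A$. For unit vectors $\xi,\xi',\xi''$, the following hold.*

*(a) $\|(\partial_tA)\xi-\xi\|\le C\|A\xi\|$.*

*(b) Let $T(\xi,\xi',\xi'')=\langle(\partial_{G\xi}A)\xi',\xi''\rangle$, where the derivative is taken in $v$. Then*
$$|T(\xi,\xi',\xi'')-T(\xi',\xi,\xi'')|\le C(\|A\xi\|+\|A\xi'\|+\|A\xi''\|).$$

*(c) There are arbitrarily small closed boxes $V\times U\times I$ around $v_0$ on which $k$ of the ordered eigenvalues of $A$, denoted $\lambda_1,\dots,\lambda_k$, satisfy $3/4\le\partial_t\lambda_j\le5/4$ for almost every $t$ and have opposite signs at the two ends of $I$. The other eigenvalues are bounded away from zero.*

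*Proof.* Primes on matrices denote $t$-derivatives. The matrix $Y=tD$ solves the Jacobi equation $Y''=-RY$, with $R$ symmetric, $Y(0)=0$ and $Y'(0)=\mathrm{Id}$. Hence $Y^\top Y'$ is symmetric and $\ker Y\cap\ker Y'=0$. For complex $w\neq0$,
$$\|(Y'+iY)w\|^2=\|Y'w\|^2+\|Yw\|^2>0.$$
So $a\mapsto\det(Y'+aY)$ is a nonzero polynomial. Fix a real $a$ for which $Z=Y'+aY$ is invertible near $v_0$, and put $A=YZ^{-1}$ and $G=tZ^{-1}$. Then $DG=A$, and $A$ is symmetric because $Z^\top Y=Y^\top Z$. Using $Y'Z^{-1}=\mathrm{Id}-aA$, we find
$$A'=(\mathrm{Id}-aA)^2+ARA,$$
which gives (a).

Write the pulled-back Levi-Civita connection as $\partial+\Gamma$. It has no torsion, so $(\partial_wD)w'+\Gamma(w)Dw'$ is symmetric in the constant vectors $w,w'$. At a given point take $w=G\xi$ and $w'=G\xi'$. Then $Dw=A\xi$, $Dw'=A\xi'$, and
$$(\partial_wA)\xi'=(\partial_wD)w'+AG^{-1}(\partial_wG)\xi'.$$
Pairing with $\xi''$ gives (b).

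Ordered eigenvalues are Lipschitz. Where $\partial_t\lambda_j$ exists, it equals $\langle A'\xi,\xi\rangle$ for some unit $\lambda_j$-eigenvector $\xi$. By (a) it is within $C|\lambda_j|$ of $1$. Choose the box so that $C|\lambda_j|\le1/4$ for the $k$ eigenvalues vanishing at $v_0$. These change sign along the ray through $v_0$, and shrinking $V$ and $U$ gives (c). ∎

Each $\lambda_j$ therefore vanishes at a unique time $t_j(p,x)\in I$, and on the box
$$\sigma\ge c\min_j|t-t_j(p,x)|. \tag{1}$$
If $\ker A$ is spanned by one unit vector $\xi$, the vanishing eigenvalue is smooth nearby. Its derivative along $G\xi$, which spans $\ker D$, is $T(\xi,\xi,\xi)$. Thus
$$\text{such a conjugate vector is a fold if and only if }T(\xi,\xi,\xi)\ne0. \tag{2}$$

### 3.2 Integration by Parts through Conjugate Points

**Proposition 1.** *Let $W$ be an $\mathbb R^n$-valued amplitude. For every smooth $f$ and $0<r\le1/2$,*
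$$\left|\int\big\langle\mathrm{grad}f|_{\mathrm{Exp}_p(v)},W(p,v)\big\rangle\,dv\right|\le C\,\overline B(r)\big(\|f\|_\infty+r\|\mathrm{grad}f\|_\infty\big).$$

*Proof.* It suffices to treat small $r$. Let $X$ be a bounded, compactly supported vector field on $T_p\mathcal M$. Since $\langle\mathrm{grad}f,DX\rangle$ is the derivative of $f\circ\mathrm{Exp}_p$ along $X$, the left side is at most
$$\|f\|_\infty\,\|\mathrm{div}X\|_{1}+\|\mathrm{grad}f\|_\infty\,\|W-DX\|_{1}. \tag{3}$$
Here $\|\cdot\|_1$ is the $L^1$ norm, or the total mass of a measure. We choose $X$ according to the type.

**Type I.** All the $t_j$ are at least $\mu$. By (1) and compactness, $\sigma\ge c(\mu-\|v\|)$ for $\|v\|<\mu$. So the derivatives of $D^{-1}$ grow at most polynomially in $1/(\mu-\|v\|)$, while $W$ vanishes to infinite order at $\|v\|=\mu$. Hence $X=D^{-1}W$, extended by zero, is again an amplitude, and (3) gives the claim.

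**Type III.** This argument applies to every manifold. For $0<\eta\le1$, put
$$X=D^\top(DD^\top+\eta^2)^{-1}W.$$
The matrix in front of $W$ is the upper right block of the resolvent
$$\left(\begin{pmatrix}0&D^\top\\D&0\end{pmatrix}+i\eta\right)^{-1}.$$
This resolvent has norm $(\sigma^2+\eta^2)^{-1/2}$, so its derivatives in $v$ have norm at most $C/(\sigma^2+\eta^2)$. Also $W-DX=\eta^2(DD^\top+\eta^2)^{-1}W$. Therefore
$$|\mathrm{div}X|\le\frac C{\sigma^2+\eta^2},\qquad\|W-DX\|\le\frac{C\eta^2}{\sigma^2+\eta^2}.$$
By (1) and compactness, $\int_{\|v\|\le\mu}(\sigma^2+\eta^2)^{-1}dv\le C/\eta$. Now take $\eta=\sqrt r$ in (3).

**Type II.** Away from conjugate vectors we can take $X=D^{-1}W$. By a partition of unity, we may assume that $W$ is supported inside a small box from Lemma 1. Fix $p$ and work in the coordinates $(x,t)$, absorbing their Jacobian into $W$.

The inverse of $D$ has poles at the conjugate times, and the divergence may double their order. We will show that the double poles are negligible when there are no folds, even where several conjugate times collide.

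*Step 1: a tame approximation.* If the metric is analytic, let $\widetilde A=A$. Otherwise, let $\widetilde A$ be an entrywise tensor-product spline approximation of $A$ in $(x,t)$, with mesh of order $\ell=r^{\epsilon/4}$ and fixed degree $d_0>1+8/\epsilon$. Its $C^2$ error is $O(\ell^{d_0-1})$. In both cases $\widetilde A$ is symmetric and $\|\widetilde A-A\|_{C^2}\le r^2$.

By the proof of Lemma 1(c), the corresponding eigenvalues $\widetilde\lambda_j$ have $t$-derivatives in $[1/2,2]$. Their zeros $\tau_j(x)=t_j+O(r^2)$ are uniformly Lipschitz in $x$. Fix a semialgebraic rule that assigns an ordered orthonormal eigenbasis to every symmetric matrix. Let $\xi_j(x)$ be the eigenvector of $\widetilde A(x,\tau_j(x))$ that this rule assigns to $\widetilde\lambda_j=0$.

Every axis-parallel line in $U$ splits into at most $N$ pieces on which all the entries of the $\xi_j$, and all the differences $\tau_j-\tau_l$, are monotone. In the analytic case (F1) gives $N=O(1)$.

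In the spline case, $O(\ell^{-2})$ grid cells lie above the line. The part of the graph of $\tau_j$ in one cell belongs to a fixed semialgebraic family, with the polynomial coefficients among the parameters. So the line splits into $O(\ell^{-2})$ pieces over which each graph stays in one cell. Applying (F1) on each piece gives $N=O(\ell^{-2})$.

In both cases $N\log(1/r)\le C\overline B(r)$. By (F2), the derivative of $\xi_j$ has total mass at most $CN$. Monotonicity along lines also gives
$$\int_{\{|\tau_j-\tau_l|\le r\}}\|\nabla(\tau_j-\tau_l)\|\,dx\le CNr. \tag{4}$$

Put $s_j=t-\tau_j(x)$. By Lemma 1(a),
$$\widetilde A\xi_j=s_jb_j,\qquad b_j:=\int_0^1\partial_t\widetilde A(x,\tau_j+\theta s_j)\,\xi_j\,d\theta=\xi_j+O(|s_j|+r^2). \tag{5}$$
For $j\ne l$ we have
$$\langle\xi_j,\xi_l\rangle=O(|\tau_j-\tau_l|+r^2). \tag{6}$$
Indeed, if $\tau_j=\tau_l$ the two vectors are orthogonal by construction. Otherwise, pairing (5) with $\xi_l$ at $t=\tau_l$ gives $\langle b_j,\xi_l\rangle=0$.

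*Step 2: the kernels are almost tangent to the conjugate locus.* Let $g_j(x)=ds_j(G\xi_j)$, evaluated at $(x,\tau_j(x))$. We claim that
$$\int_{\{\tau_j<\mu-r\}}|g_j|\,dx\le CNr. \tag{7}$$
Almost every $x$ has a neighborhood on which all the $\tau_l$ and $\xi_l$ are $C^1$. Fix such an $x$ with $\tau_j<\mu-r$. Put $\Lambda(x)=1+\sum_l\|\nabla\xi_l(x)\|$, so that $\int_U\Lambda\le CN$. Write $\approx$ for equality up to $O(r\Lambda)$.

Differentiating (5) at $(x,\tau_l)$ in a direction $w$ gives
$$(\partial_w\widetilde A)\xi_l+\widetilde A\,\partial_w\xi_l=ds_l(w)\,b_l.$$
Suppose that $\tau_i,\tau_l,\tau_{l'}$ are within $r$ of $\tau_j$. Take $w=G\xi_i$ and pair with $\xi_{l'}$. Since $\widetilde A\xi_{l'}=O(r)$, equations (5) and (6) yield
$$T(\xi_i,\xi_l,\xi_{l'})\approx ds_l(G\xi_i)\,\mathbb I_{[l=l']}. \tag{8}$$
Here we may evaluate $T$ and $G$ at $(x,\tau_j)$, since moving $t$ by $O(r)$ changes them by $O(r)$.

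Suppose first that $|\tau_l-\tau_j|\le r$ for some $l\neq j$. By (8) and Lemma 1(b),
$$ds_l(G\xi_j)\approx T(\xi_j,\xi_l,\xi_l)\approx T(\xi_l,\xi_j,\xi_l)\approx0.$$
Hence $|g_j|\le C\|\nabla(\tau_j-\tau_l)\|+Cr\Lambda$.

Suppose next that there is no such $l$. Then $0$ is a simple eigenvalue of $\widetilde A(x,\tau_j)$, and the other eigenvalues have modulus at least $r/2$. The singular matrix $A(x,t_j)$ differs from this matrix by $O(r^2)$. Its kernel is therefore a line, spanned by a unit vector $\xi=\xi_j+O(r)$. Since $t_j<\mu$, the vector $(x,t_j)$ is not a fold. By (2) and (8), $g_j\approx T(\xi,\xi,\xi)\approx0$.

Integrating these two bounds and using (4) proves (7).

*Step 3: the vector field.* Let $K=\ker A(v_0)$. Because the box is small, (5) and (6) show that $b_1,\dots,b_k$ are uniformly close to an orthonormal basis of $K$. Also $\widetilde A$ is close to $A(v_0)$, which is invertible on $K^\perp$. So there is a unique decomposition
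$$W=\sum_jc_jb_j+\widetilde Ae,\qquad e\in K^\perp,\qquad |c_j|+\|e\|\le C\|W\|.$$
The coefficients $c_j$ and $e$ are uniformly Lipschitz functions of $(x,t,\xi_1,\dots,\xi_k)$. Define
$$X=Ge+\sum_j\phi(s_j)\,c_jG\xi_j,\qquad\phi(s)=\frac s{s^2+r^2}.$$
Using $DG=\widetilde A+O(r^2)$, $|\phi|\le1/r$ and (5), we get
$$W-DX=\sum_j\frac{r^2}{s_j^2+r^2}\,c_jb_j+O(r).$$
Hence $\|W-DX\|_1\le Cr$.

By the Lipschitz dependence above, the distributional derivatives of $Ge$ and $c_jG\xi_j$ are dominated by a product measure $\nu(dx)\,dt$ with $\nu(U)\le CN$. On bounded intervals,
$$\int|\phi|\,ds+\int(|s|+r)|\phi'|\,ds\le C\log(1/r),\qquad\int|\phi'|\,ds\le C/r.$$
Since $ds_j(G\xi_j)=g_j+O(|s_j|)$, the Leibniz rule gives
$$\|\mathrm{div}X\|_1\le CN\log(1/r)+\sum_j\iint|\phi'(s_j)|\,|c_j|\,|g_j|\,dx\,dt.$$
The part of the last integral where $\tau_j<\mu-r$ is $O(N)$, by (7). Where $\tau_j\ge\mu-r$, we have $|c_j|\le C(\mu-t)_+\le C(|s_j|+r)$, so that part is $O(\log(1/r))$. Thus $\|\mathrm{div}X\|_1\le C\overline B(r)$, and (3) finishes the proof. ∎

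### 3.3 Caustics and the Loss of Smoothness

The next lemma is essentially Warner's (1965) description of the regular conjugate locus, with the base point as a parameter. We include the short proof.

**Lemma 2.** *In types II and III there exist:*

- *a vector $v_0\in T_{p_0}\mathcal M$ with $\|v_0\|<\mu$, and an integer $d$, with $d\ge2$ in type II and $d=1$ in type III;*
- *coordinates $(p,x,s)$ on $T\mathcal M$ near $v_0=(p_0,0,0)$, with $x\in\mathbb R^{n-1}$ and $s\in\mathbb R$;*
- *charts on a fixed neighborhood of $q_0=\mathrm{Exp}_{p_0}(v_0)$, depending smoothly on $p$, whose first $d$ coordinates we call $z_p$;*

*such that*
$$z_p(\mathrm{Exp}_p(v))=\begin{cases}s\,a(p,x,s),\text{ with }a\text{ smooth and nonzero},&\text{in type II},\\O(s^2),&\text{in type III}.\end{cases}$$

*Proof.* Among conjugate vectors shorter than $\mu$, let $v_0$ be a fold in type III, and one of least multiplicity in type II. Let $k$ be its multiplicity. Near $v_0$ the times $t_1,\dots,t_k$ coincide. Their common value $\tau$ is smooth, because it is the zero of the smooth function $\sum_j\lambda_j$, whose $t$-derivative is positive. Let $\Sigma=\{t=\tau\}\subset T\mathcal M$.

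In type II, $\ker D$ is tangent to $\Sigma$. For $k=1$ this is the absence of folds. For $k\ge2$, differentiate $A\xi'=0$ along $\Sigma$ for a smooth section $\xi'$ of $\ker A$, and use Lemma 1(a). This gives, on $\ker A$,
$$T(\xi,\xi',\xi'')=d(t-\tau)(G\xi)\,\langle\xi',\xi''\rangle.$$
Taking $\xi'=\xi''\perp\xi$ in Lemma 1(b) shows that $d(t-\tau)(G\xi)=0$.

The map $(p,v)\mapsto(p,\mathrm{Exp}_p(v))$ therefore has constant rank on $\Sigma$ near $v_0$. The rank is $2n-1-k$ in type II and $2n-1$ in type III. Its local image is a submanifold of codimension $d=k+1$ or $d=1$ respectively, and it projects submersively onto the first factor. So it has defining equations $z_p(q)=0$ with independent differentials in $q$. Complete them to charts.

Parametrize vectors near $v_0$ as $v'(p,x)+sw$, with $v'\in\Sigma$. Here $w$ is a smooth field transverse to $\Sigma$: it is radial in type II and spans $\ker D$ in type III. The function $z_p(\mathrm{Exp}_p(v))$ vanishes at $s=0$, where its $s$-derivative is $dz_p(Dw)$. This is zero in type III. It is nonzero in type II, since otherwise the range of $D$, of dimension $n-k$, would lie in $\ker dz_p$, of dimension $n-k-1$. ∎

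*Proof of Theorem 1.* For a scalar amplitude $b$, write $S_bg(p)=\int g(\mathrm{Exp}_p(v))\,b(p,v)\,dv$. For smooth $g$ and a coordinate direction $u$,
$$\partial_uS_bg=S_{\partial_ub}\,g+\int\langle\mathrm{grad}\,g,\,bJu\rangle\,dv. \tag{9}$$

*Item 1.* In type I, the last integral equals $-S_{\mathrm{div}(bD^{-1}Ju)}g$, and $\mathrm{div}(bD^{-1}Ju)$ is an amplitude. By induction, every derivative of $\widehat g$ is locally bounded by a multiple of $\|g\|_\infty$. Locally uniform approximation gives the claim for continuous functions.

*Item 2.* By a partition of unity, mollification and the Arzelà–Ascoli theorem, it suffices to treat smooth $f$ supported in a chart, with bounds depending only on its Lipschitz constant. Each first derivative of $\widehat f$ is then a sum of terms $S_bg$, where $g$ is a coordinate derivative of $f$. So it is enough to prove, for small $\delta$,
$$|S_bg(p)-S_bg(p')|\le C\|g\|_\infty\,\delta\overline B(\delta)\quad\text{whenever }\mathrm{dist}(p,p')\le\delta. \tag{10}$$
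Let $\varphi$ be a Euclidean mollifier and $\psi(y)=y\varphi(y)$. Put $\varphi_r=r^{-n}\varphi(\cdot/r)$, and define $\psi_r$ likewise. In the chart,
$$\partial_r(\varphi_r*g)=-\mathrm{div}(\psi_r*g).$$
Both $\varphi_r*g$ and $\psi_r*g$ are bounded by $C\|g\|_\infty$, and their first derivatives by $C\|g\|_\infty/r$. Proposition 1 and (9) give
$$|\partial_rS_b(\varphi_r*g)|+\|\mathrm{grad}\,S_b(\varphi_r*g)\|\le C\overline B(r)\|g\|_\infty.$$
Integrate the first bound over $r\in(0,\delta)$, at $p$ and at $p'$. Use the second with $r=\delta$ between $p$ and $p'$. Since $\int_0^\delta\overline B\le C\delta\overline B(\delta)$, this proves (10).

*Item 3.* With the notation of Lemma 2, let $\zeta:\mathcal M\to\mathbb R^d$ be smooth, compactly supported, and equal to $z_{p_0}$ near $q_0$. Take $f=\|\zeta\|$.

At $v_0$, the range of $d\zeta\circ D$ is the line $\mathbb Ra$ in type II and $\{0\}$ in type III. In both cases it is a proper subspace of $\mathbb R^d$. So there is a unit vector $u$ for which $d\zeta(Ju)$ lies outside it at $v_0$. Put
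$$\gamma(\delta)=\mathrm{Exp}_{p_0}(\delta u),\qquad y(v)=\zeta(\mathrm{Exp}_{p_0}(v)),\qquad w(v)=d\zeta(J(p_0,v)u).$$
By Taylor's theorem, the second difference in the statement equals
$$\int\big(\|y+\delta w\|+\|y-\delta w\|-2\|y\|\big)\,\kappa_\mu\,dv+O(\delta^2).$$
The integrand is nonnegative. We may therefore keep only a small neighborhood of $v_0$, on which $\kappa_\mu\ge c$.

In type III, $\|y\|\le Cs^2$ and $\|w\|\ge c$. The integrand is at least $c\delta$ when $|s|\le c\sqrt\delta$, so the integral is at least $c\delta^{3/2}$.

In type II, $y=sa$ and $\|a\wedge w\|\ge c$. For $|\theta|\le|s|$,
$$\frac{d^2}{d\theta^2}\|y+\theta w\|=\frac{\|y\wedge w\|^2}{\|y+\theta w\|^3}\ge\frac c{|s|}.$$
The integrand is thus at least $c\delta^2/|s|$ when $|s|\ge\delta$, so the integral is at least $c\delta^2\log(1/\delta)$.

In both cases the $O(\delta^2)$ term is negligible. ∎

**Remark 1.** Taking $b=\kappa_\mu$ in (10) shows that one step of the geodesic random walk is locally $\frac12$-Hölder in total variation, as a function of its starting point. This holds on every complete manifold and at every step size.

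## 4 Estimating the Gradient of the GW Convolution

For an integer $\beta\ge1$, let $\|f\|_{(\beta)}=\max_{0\le j\le\beta}\|\nabla^jf\|_\infty$. Let $\mathcal F_\beta$ be the set of smooth functions with $\|f\|_{(\beta)}\le1$. Members of $\mathcal F_1$ are $1$-Lipschitz, and members of $\mathcal F_2$ are geodesically $L_1$-smooth with $L_1=1$.

An estimator knows $\mathcal M$, the kernel and the point $p$. It chooses $m$ points anywhere on $\mathcal M$, adaptively and possibly at random. At each it observes the value of $f$ plus independent $\mathcal N(0,1)$ noise, and it then returns $\widehat G\in T_p\mathcal M$. The minimax error is
$$R_m(p)=\inf_{\widehat G}\sup_{f\in\mathcal F_\beta}\mathbb E\big\|\widehat G-\mathrm{grad}\,\widehat f\,|_p\big\|.$$
The following theorem answers (Q2).

**Theorem 2.** *For every compact $Q\subseteq\mathcal M$ and all large $m$,*
$$\sup_{p\in Q}R_m(p)\le C\,m^{-1/2}\,\overline B\big(m^{-1/(2\beta)}\big).$$
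*In types II and III there is a compact $Q$ such that, for all large $m$,*
$$\sup_{p\in Q}R_m(p)\ge c\,m^{-1/2}\,B\big(m^{-1/(2\beta)}\big).$$

The proof uses two lemmas. The first reduces the risk to the modulus
$$\omega_p(h)=\sup\big\{\|\mathrm{grad}\,\widehat f\,|_p\|:\ f\in\mathcal F_\beta,\ \|f\|_\infty\le h\big\}.$$

**Lemma 3.** *If $m\ge n$ and $h=m^{-1/2}$, then $\frac14\omega_p(h)\le R_m(p)\le C\omega_p(h)$.*

*Proof.* Let $f\in\mathcal F_\beta$ with $\|f\|_\infty\le h$. By the chain rule, the transcripts under $f$ and under $0$ have Kullback–Leibler divergence at most $mh^2/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected errors therefore sum to at least $\frac12\|\mathrm{grad}\,\widehat f\,|_p\|$. This is the lower bound.

For the upper bound, let $L(f)=\langle\mathrm{grad}\,\widehat f\,|_p,u\rangle$ for a unit vector $u$. On $C_c^\infty(\mathcal M)$,
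$$|L(f)|\le\omega_p(h)\max\{\|f\|_\infty/h,\ \|f\|_{(\beta)}\}.$$
Embed $C_c^\infty(\mathcal M)$ diagonally in the product of these two normed spaces. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ with
$$\|\nu\|_1\le\omega_p(h)/h,\qquad\Big|L(f)-\int f\,d\nu\Big|\le\omega_p(h)\|f\|_{(\beta)}.$$
For $f\in\mathcal F_\beta$, apply this to $\chi f$, where $\chi$ is a fixed cutoff equal to $1$ within distance $\mu+1$ of the base points considered. Estimate $\int\chi f\,d\nu$ by importance sampling, with $\lfloor m/n\rfloor$ points drawn from $|\nu|/\|\nu\|_1$. The bias and the standard deviation are both $O(\omega_p(h))$. Repeat this for each $u$ in an orthonormal basis. ∎

The lower bound has to allow for cancellation between different geodesics that reach the same caustic. The second lemma does so by using only the positivity of the kernel. In a chart around the point $p_0$ of Lemma 2, let $\varphi_{r,y}=\varphi_r(\cdot-y)$ be a nonnegative mollifier centered at $y$. Let $\rho_{r,y}$ be its GW convolution.

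**Lemma 4.** *In types II and III there are a neighborhood $V$ of $p_0$ and a compact set $Q$ such that, for all $y\in V$ and all small $r$,*
$$\int_Q\|\mathrm{grad}\,\rho_{r,y}\|\,d\mathrm{vol}\ge cB(r).$$

*Proof.* The map sending the initial velocity of a geodesic on $[0,1]$ to the negative of its final velocity preserves length and Liouville measure, and it exchanges the endpoints. Hence
$$\int f_1\,\widehat{f_2}\,d\mathrm{vol}=\int\widehat{f_1}\,f_2\,d\mathrm{vol}\quad\text{for measurable }f_1,f_2\ge0. \tag{11}$$
In particular, $\int\rho_{r,y}\,d\mathrm{vol}\le C$.

Let $Q$ be a compact neighborhood of $q_0$ inside the charts of Lemma 2. Let $\chi\ge0$ be a cutoff supported in $Q$ and equal to $1$ near $q_0$, and take $V$ small. For $y'$ in the support of $\varphi_{r,y}$, we have $\|z_y-z_{y'}\|\le C_0r$ on $Q$.

Let $2C_0r\le\delta\le\delta_0$, where $\delta_0$ is a small constant. Put $\theta=1$ in type II and $\theta=1/2$ in type III. By Lemma 2, $\mathrm{Exp}_{y'}$ maps all vectors with $x$ in a fixed small ball and $|s|\le c\delta^\theta$ into $\{\chi=1,\ \|z_y\|\le\delta\}$. These vectors have $\kappa_\mu$-mass at least $c\delta^\theta$. By (11), the nonnegative function $g=\chi\rho_{r,y}$ satisfies
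$$\int_{\{\|z_y\|\le\delta\}}g\ge c\,\delta^\theta. \tag{12}$$

We now work in the chart attached to $y$ and write $z=z_y$. In type III, $z$ is a scalar. The fundamental theorem of calculus in $z$ gives $\int_{\{|z|\le\delta\}}g\le2\delta\int\|\nabla g\|$. With $\delta=2C_0r$, (12) yields $\int\|\nabla g\|\ge cr^{-1/2}$.

In type II we have $d\ge2$ and $\mathrm{div}(z/\|z\|)=(d-1)/\|z\|$. Integration by parts and (12) give
$$\int\|\nabla g\|\ge\int\frac g{\|z\|}=\int_0^\infty\Big(\int_{\{\|z\|\le\delta\}}g\Big)\frac{d\delta}{\delta^2}\ge c\log\frac{\delta_0}{2C_0r}.$$

Finally, $\int\|\nabla g\|\le C\int_Q\|\mathrm{grad}\,\rho_{r,y}\|\,d\mathrm{vol}+C$, and $B(r)\to\infty$ as $r\to0$. ∎

*Proof of Theorem 2.* Put $h=m^{-1/2}$ and $r=h^{1/\beta}$. By Lemma 3, it suffices to bound $\omega_p(h)$.

Let $f\in\mathcal F_\beta$ with $\|f\|_\infty\le h$. Along each complete geodesic, apply the Landau–Kolmogorov inequality $\|g'\|_\infty\le C\|g\|_\infty^{1-1/\beta}\|g^{(\beta)}\|_\infty^{1/\beta}$. This gives $\|\mathrm{grad}f\|_\infty\le Ch/r$. Proposition 1 with $W=\kappa_\mu Ju$ then yields $\omega_p(h)\le Ch\overline B(r)$.

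For the lower bound, integrate Lemma 4 over $y\in V$ and exchange the integrals. There are $p\in Q$ and a vector $u$ in an orthonormal basis of $T_p\mathcal M$ with
$$\int_V|\partial_u\rho_{r,y}(p)|\,dy\ge cB(r).$$
Define
$$f_0=\int_V\mathrm{sign}\big(\partial_u\rho_{r,y}(p)\big)\,\varphi_{r,y}\,dy.$$
Then $\|\nabla^jf_0\|_\infty\le Cr^{-j}$ for $0\le j\le\beta$, and $\partial_u\widehat{f_0}(p)\ge cB(r)$. A small constant multiple of $hf_0$ is admissible in the definition of $\omega_p(h)$. Hence $\omega_p(h)\ge chB(r)$. ∎

### 4.1 Comparison with Previous Estimators

In type I, the proof of Proposition 1 gives
$$\langle\mathrm{grad}\,\widehat f\,|_p,u\rangle=-\int f(\mathrm{Exp}_p(v))\,\mathrm{div}\big(\kappa_\mu D^{-1}Ju\big)\,dv.$$
Sampling $v$ uniformly from the ball of radius $\mu$ turns this into an unbiased one-point estimator with bounded variance, like that of Flaxman et al. (2005). It needs neither smoothness of $f$ nor a bound on the injectivity radius.

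In types II and III, no unbiased estimator using a bounded number of noisy evaluations has variance bounded over $f\in\mathcal F_\beta$ and $p\in Q$. Averaging independent copies would otherwise contradict Theorem 2.

The bias bound of Wang et al. (2021) concerns $\mathrm{grad}f$, and it remains valid at all widths. However, beyond the conjugate radius, no curvature correction can turn their estimator into an unbiased, bounded-variance estimator of $\mathrm{grad}\,\widehat f$.

## 5 Application to Surfaces and Symmetric Spaces

Manifolds of nonpositive curvature have type I at every width. The next result separates the other two types in standard examples. Its first item is a consequence of the variational completeness of Bott and Samelson (1958), and we give the direct argument.

**Proposition 2.**

1. *A symmetric space has no folds. If its maximal sectional curvature is $K>0$, it has type I for $\mu\le\pi/\sqrt K$ and type II for $\mu>\pi/\sqrt K$.*
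2. *A surface of non-constant curvature has type III whenever $\mu$ exceeds its conjugate radius.*

*Proof.* On a symmetric space, the Jacobi operator $w\mapsto-[[w,v],v]$ is constant in a parallel frame. On its eigenspace with eigenvalue $\lambda^2$, the map $D$ acts by $\sin\lambda/\lambda$. So the conjugate radius is $\pi/\sqrt K$. If $\ker D=\mathbb Rw$, then $w$ is a multiple of $[[w,v],v]$, which is tangent to the orbit of $v$ under the isotropy group. This orbit consists of conjugate vectors, so $v$ is not a fold.

For item 2, suppose that a surface has type II. We show that its curvature is constant. Let $\tau(p,x)\in(0,\infty]$ be the first conjugate time in the unit direction $x$. It is continuous, and it is smooth where finite because the multiplicity is one. By the Gauss lemma, $\ker D$ is the angular direction. The absence of folds therefore means that $\partial_x\tau=0$ wherever $\tau<\mu$.

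It follows that $\tau$ is constant on every unit circle that meets the nonempty open set $\{\tau<\mu\}$. For such $p$, the point $F(p)=\mathrm{Exp}_p(\tau(p)x)$ does not depend on $x$. Let $x'$ be the final velocity of this geodesic. The first variation formula gives
$$\mathrm{grad}\,\tau|_p+x=(dF_p)^*x'\quad\text{for every unit }x.$$
The unit circle centered at $\mathrm{grad}\,\tau|_p$ thus lies in the image of a unit circle under a linear map. That image is an ellipse centered at the origin, so $\mathrm{grad}\,\tau|_p=0$. By continuity and connectedness, $\tau$ is constant on the whole unit tangent bundle.

Green (1963) proved that a complete orientable surface has constant curvature if the first conjugate point lies at the same finite distance along every geodesic. Applying this to the universal cover finishes the proof. ∎

Folds persist under products with flat tori, so type III occurs on compact manifolds of every dimension $n\ge2$. Convexity of $f$ does not prevent the loss of smoothness.

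**Corollary 1.** *On the paraboloid $x_3=x_1^2+x_2^2$, for every sufficiently large $\mu$, there is a geodesically convex Lipschitz function whose GW convolution is locally $C^{1,1/2}$, but not locally $C^{1,\alpha}$ for any $\alpha>1/2$.*

*Proof.* The curvature $K$ is positive and non-constant. Along any complete geodesic, the solution of $y''+Ky=0$ with $y(0)=1$ and $y'(0)=0$ vanishes on both sides of $0$. So conjugate points exist, and large widths have type III by Proposition 2.

The height $x_3$ is Lipschitz and has positive definite Hessian. Let $\zeta$ be the compactly supported scalar function from the proof of Theorem 1. For large $N$, the function
$$f=|\zeta|+Nx_3=\max\{Nx_3+\zeta,\ Nx_3-\zeta\}$$
is geodesically convex. The GW convolution of $x_3$ is smooth, so items 2 and 3 of Theorem 1 give the claim. ∎

## 6 Conclusion

Up to the conjugate radius, the GW convolution is infinitely smoothing and its gradient can be estimated at the Euclidean rate. Beyond that radius both properties fail. A single fold limits the gain to exactly half a derivative, and no other singularity does worse. Without folds, the gain falls short of one derivative by exactly a logarithm on analytic manifolds, and by less than any power on smooth ones. We have not determined whether the logarithm is also exact for all non-analytic metrics, nor how the constants depend on dimension and curvature.
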